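# Efficiency of Diffusion Models with Infinitely Many Latent Variables: A Summability Condition That Is Sharp under Local Pseudorandomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed smoothness that grows polynomially along the coordinates removes the curse of dimensionality from regression, and from diffusion models whose target is close to a Gaussian measure. We determine when it does so for latent variable models. The data are the image of infinitely many Gaussian variables under a γ-smooth decoder with polynomially decaying outputs and polynomially growing smoothness parameters $1\le a_1\le a_2\le\cdots$. No density, injectivity or manifold condition is imposed. Under mixed smoothness, ReLU networks of polynomial size approximate the score whenever $\sum_i1/a_i<\infty$. If exponentially secure local pseudorandom generators exist, this condition is also necessary. Without it, there are targets for which every near-minimizer of the likelihood-weighted population loss over polynomial-size networks generates a wrong distribution. The sample complexity is polynomial on both sides of the threshold. For anisotropic smoothness with $a_i\gtrsim i^\eta$, $\eta>1$, and sufficiently fast output decay, we also show that score matching over a suitable network class attains the minimax $\mathcal W_1$ exponent, which is $1/(2+\sum_{i\ge3}1/a_i)$. All results concern the continuous-time sampler, and we do not bound training time.

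## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are routinely applied to data of practically unbounded dimension. Anonymous (2026) explained this through the γ-smooth spaces of Okumoto & Suzuki (2022), in which a function has smoothness $a_i$ in its $i$-th variable. That paper obtains polynomial rates for targets whose density relative to a Gaussian measure is γ-smooth and lies in $[1/2,3/2]$. Under mixed smoothness, any growth $a_i\simeq i^\eta$ with $\eta>0$ suffices.

Such a target is within total variation distance $1/4$ of a Gaussian. The picture that motivates the assumption is more general: data are decoded from latent variables of decreasing importance. Decoded data can be singular, multimodal and geometrically degenerate. For these data we ask:

*Does the smoothness that makes an infinite-dimensional distribution learnable also give it a score network of polynomial size?*

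Existing analyses do not answer this question.

**(Finite latent dimension)** Oko et al. (2023), Tang & Yang (2024), Azangulov et al. (2024) and Fu et al. (2026) treat densities on cubes or regular manifolds. The closest positive result is that of Yakovlev & Puchkin (2025), who allow an arbitrary $\beta$-Hölder decoder from $[0,1]^d$ to $\mathbb R^D$. Their network size contains the factor $(D+\log^2(1/\varepsilon))^{2\binom{d+\lfloor\beta\rfloor}{d}+5}$. It is not polynomial in our setting, where both $d$ and $D$ grow with the accuracy.

**(Infinite dimension)** Polynomial rates for γ-smooth maps are known when both inputs and outputs are observed (Okumoto & Suzuki, 2022; Nishimura & Suzuki, 2024), and for optimal transport maps with strongly convex potentials (Ponnoprat & Imaizumi, 2025). Under mixed smoothness, their polynomial rates do not require $\sum_i1/a_i<\infty$.

**(Lower bounds)** Chen et al. (2022) used local pseudorandom generators to build Gaussian pushforwards that fool neural discriminators. Montanari & Vu (2025) showed that an information-computation gap in denoising makes some near-optimal drifts sample incorrectly, as well as all those satisfying Lipschitz and further conditions. These works do not locate a smoothness threshold.

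We place the γ-smoothness on the decoder. Our contributions are as follows.

- We approximate the score to accuracy $1/N$ with networks of size $N^{O(1+\sum_{a_i\lesssim\log N}1/a_i)}$ (Theorem 4.1). The cost is governed by the convex hull of the decoder's frequencies.
- For mixed smoothness, we prove a nearly matching lower bound, assuming exponentially secure local pseudorandom generators (Theorem 4.3). It applies to the samples generated by every near-minimizer, with no Lipschitz restriction. For $a_i\simeq i^\eta$, the transition is at $\eta=1$.
- We prove polynomial estimation rates for every $\eta>0$ under mixed smoothness. Under anisotropic smoothness with $\eta>1$ and sufficiently fast output decay, we obtain the minimax exponent (Theorems 5.1 and 5.2). These results need no complexity assumption.

## 2 Preliminaries

### 2.1 Diffusion models

Let $H=\ell^2$. Let $C=\operatorname{diag}(c_j)$ with $c_j=j^{-2/r_0}$ and $0<r_0<2$, and write $\langle x,y\rangle_{C^{-1}}=\sum_jx_jy_j/c_j$. The model simulates the first $D$ coordinates. We truncate or pad with zeros to pass between $H$ and $\mathbb R^D$.

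We index the process by its signal-to-noise ratio $u$, as in Montanari (2023). For $X\sim P$ and an independent Brownian motion $B$ in $\mathbb R^D$, put

$$Y_u=uX+C^{1/2}B_u,\qquad f_P(y,u)=\mathbb E[X\mid Y_u=y].$$

The law of $Y_u/u$ is $P^u:=P*\mathcal N(0,C/u)$.

The Ornstein–Uhlenbeck variable $m_tX+\sigma_t\mathcal N(0,C)$ has the law of $\sigma_t^2Y_u/m_t$ with $u=m_t^2/\sigma_t^2$. Its score is

$$2C\nabla\log p_t(x)=2\sigma_t^{-2}\big(m_tf_P(m_tx/\sigma_t^2,u)-x\big).$$

We therefore parametrize the score by the denoiser $f_P$. Given a model $f$ and a horizon $T=2^{k_*}\ge1$, the sampler solves

$$\mathrm d\hat Y_u=f(\hat Y_u,u)\,\mathrm du+C^{1/2}\mathrm dB_u,\qquad \hat Y_0=0.$$

It outputs $\hat Y_T/T$, whose law we denote by $\hat P_f$.

**Score matching.** Define

$$\ell_f^u(x)=\frac12\int_0^u\mathbb E\|f(vx+C^{1/2}B_v,v)-x\|_{C^{-1}}^2\,\mathrm dv,\qquad \mathcal L_P^u(f)=\mathbb E_{X\sim P}\,\ell_f^u(X).$$

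The excess loss is

$$\mathcal E_P^u(f)=\mathcal L_P^u(f)-\mathcal L_P^u(f_P)=\frac12\int_0^u\mathbb E\|(f-f_P)(Y_v,v)\|_{C^{-1}}^2\,\mathrm dv .$$

We omit the superscript when $u=T$. This is the likelihood-weighted loss, corresponding to Option 2 of Anonymous (2026) with a constant noise schedule. Given independent $X_1,\dots,X_n\sim P$, the estimator $\hat f$ minimizes $\sum_i\ell_f(X_i)$ over a class of networks.

### 2.2 Class of neural networks

A ReLU network has *size at most $S$* if its depth, hidden width, number of nonzero parameters and parameter magnitudes are all at most $S$.

Fix $b>0$ and set

$$\omega_j=j^{-1/2-b},\qquad \mathcal B=\prod_j[-\sqrt{c_j}\,\omega_j,\ \sqrt{c_j}\,\omega_j].$$

The box $\mathcal B$ is bounded in both $\|\cdot\|_H$ and $\|\cdot\|_{C^{-1}}$.

As in Oko et al. (2023), we use one network on each of the intervals $I_0=[0,1]$ and $I_k=(2^{k-1},2^k]$, $1\le k\le k_*$. The class $\mathcal S(S)$ consists of the functions that, on each $I_k$, equal a network $\mathbb R^{D+1}\to\mathbb R^D$ of size at most $S$ followed by coordinatewise clipping to $\mathcal B$.

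## 3 γ-Smooth Function Class for the True Decoder

We use the Gaussian CDF transform of Anonymous (2026). It maps independent Gaussian latent variables to a uniform point $z$ of $\mathbb T^\infty$, where $\mathbb T=\mathbb R/\mathbb Z$.

For a finitely supported integer sequence $l$, let $e_l(z)=e^{2\pi\mathrm i\langle l,z\rangle}$. For a finitely supported sequence $s$ of nonnegative integers, let $\delta_sF$ be the part of the Fourier series of $F$ with $\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}$ for all $i$. We use the $\mathcal F^\gamma_{\infty,1}$ norm

$$\|F\|_\gamma=\sum_s2^{\gamma(s)}\|\delta_sF\|_\infty .$$

**Assumption 3.1 (Smoothness).** We have $1\le a_1\le a_2\le\cdots$, $a_2<\infty$ and $a_i\gtrsim i^\eta$, and one of the following holds.

- **Mixed smoothness:** $\gamma(s)=\sum_ia_is_i$ and $\eta>0$.
- **Anisotropic smoothness:** $\gamma(s)=\max_ia_is_i$ and $\eta>1$.

This assumption is in force throughout. The value $a_i=\infty$ means that $F$ does not depend on $z_i$.

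**Definition 3.2 (Target class).** The class $\mathcal P$ consists of the laws of $G(z)$, where $G:\mathbb T^\infty\to H$ satisfies $\|G_j\|_\gamma\le\sqrt{c_j}\,\omega_j$ for all $j$.

Every such law is supported in $\mathcal B$. It may have atoms or infinite-dimensional support. It is singular with respect to $\mathcal N(0,C)$, so the density-ratio theory does not apply. The central quantity below is

$$\Sigma(\Gamma)=\sum_{i:\,a_i\le\Gamma}\frac1{a_i}.$$

The letter $K$ denotes constants that depend only on $r_0$ and $b$ and may change between occurrences. Constants in $\lesssim$, and the meaning of "sufficiently large", may depend on all fixed parameters, but not on $P$.

## 4 Approximation of the True Score

**Theorem 4.1 (Upper bound).** *For all sufficiently large $N$, all $D,T\le N$ and all $P\in\mathcal P$, there is $f\in\mathcal S(S_N)$ with $\mathcal E_P(f)\le1/N$, where*

$$S_N=N^{K(1+\Sigma(K\log N))}.$$

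*The same holds if the latent law is replaced by a density proportional to $e^{-U}$ with $\|U\|_\gamma\le N$.*

The proof is in Appendix D. In the last statement, the latent density ratio may be exponentially large or small in $N$.

**Proof Sketch.** After truncating $G$, the posterior of $z$ is proportional to $e^V$ for a trigonometric polynomial $V$ in $d=\operatorname{polylog}N$ variables. A grid fine enough to integrate $e^V$ has $N^{\Omega(d)}$ points. We instead compute the moments $\int e_lV^j$ by a recurrence that closes on the lattice points of a cross-polytope. The volume of this polytope produces $\Sigma$. A network then simulates the recurrence.

Under mixed smoothness, approximating a coordinate of $G$ to accuracy $1/N$ takes only $N^{1/a_1+o(1)}$ frequencies. These form a hyperbolic cross, whose convex hull is much larger. We next show that the larger cost is necessary.

**Assumption 4.2 (Local pseudorandomness).** There are $w\in\mathbb N$ and $\kappa\in(0,1)$ such that, for every sufficiently large $m$, some map $\mathsf g:\{0,1\}^m\to\{\pm1\}^{2m}$ has the following properties.

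- Each output depends on at most $w$ inputs.
- No Boolean circuit of size $2^{\kappa m}$ distinguishes $\mathsf g(\text{uniform})$ from a uniform string with advantage greater than $2^{-\kappa m}$.

This is the existence of exponentially secure local generators with linear stretch; see Applebaum (2017). Some complexity assumption is needed: if $\mathsf P=\mathsf{PSPACE}$, Riemann sums for the posterior mean have polynomial-size circuits for every $\eta>0$.

**Theorem 4.3 (Failure of score matching).** *Suppose that the smoothness is mixed and Assumption 4.2 holds. There are $c=c(w,\kappa)>0$ and $K'=K'(\eta)$ with the following property. For sufficiently small $\varepsilon$, put $\Gamma=\log_2(1/\varepsilon)$. Then there is $P\in\mathcal P$ such that, whenever*

$$S\ge\Gamma^{K'},\qquad \max\{D,T,S\}\le\varepsilon^{-c\,\Sigma(\Gamma/\log^2\Gamma)},$$

*every $f\in\mathcal S(S)$ with $\mathcal L_P(f)\le\inf_{\mathcal S(S)}\mathcal L_P+1$ satisfies $\mathcal W_1(P,\hat P_f)\ge\varepsilon$.*

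The theorem concerns the population loss. Unlimited data and exact optimization therefore do not remove the failure.

**Proof Sketch.** We store about $\Gamma/a_i$ seed bits in the $i$-th latent variable. Each output of $\mathsf g$ involves at most $w$ variables, so its mixed norm is only $2^{O(\Gamma)}$, however long the seed is. Small networks have almost the same loss on the resulting law as on a version with truly random signs. For that version, a very small network is nearly optimal. Every near-minimizer therefore generates, with constant probability, sign patterns outside the range of $\mathsf g$.

For $N$ a power of two and $D=T=N$, let $S^*(N)$ be the least integer $S$ such that $\sup_{P\in\mathcal P}\inf_{f\in\mathcal S(S)}\mathcal E_P(f)\le1/N$.

**Corollary 4.4 (Threshold).** *Under mixed smoothness and Assumption 4.2,*

$$S^*(N)=N^{O(1)}\quad\Longleftrightarrow\quad\sum_i\frac1{a_i}<\infty .$$

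*If $a_i\simeq i^\eta$, then*

$$\log S^*(N)=\begin{cases}O(\log N),&\eta>1,\\ \Theta(\log N\log\log N),&\eta=1,\\ (\log N)^{1/\eta+o(1)},&\eta<1.\end{cases}$$

*For $d$ latent variables of equal smoothness $a$, with $d/a$ larger than a constant, $S^*(N)=N^{\Theta(d/a)}$ as $N\to\infty$.*

The proofs are in Appendix E. The last statement shows that the curse of dimensionality, which mixed smoothness removes from the decoder, returns in its score.

## 5 Estimation Error Bound

The threshold concerns network size, and not sample size. Define

$$\theta=\begin{cases}\max\{1/b,\ 1/a_1\}&\text{(mixed)},\\ \max\{1/b,\ \sum_{i\ge3}1/a_i\}&\text{(anisotropic)}.\end{cases}$$

**Theorem 5.1 (Upper bounds).**

*(i) Let $D=T=N$ be sufficiently large, let $S=S_N$, and let $n\ge N^4S^3$. The empirical minimizer over all of $\mathcal S(S)$ satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal W_1(P,\hat P_{\hat f})\lesssim N^{-\min\{b,1/2\}}.$$

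*(ii) For every $\zeta>0$ and all sufficiently large $n$, there are $D,T\le n^K$ and a finite class $\mathcal S_n\subset\mathcal S(n^{K(1+\Sigma(K\log n))})$ whose empirical minimizer satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal W_1(P,\hat P_{\hat f})\lesssim n^{-\frac1{2+\theta}+\zeta}.$$

**Theorem 5.2 (Minimax lower bound).** *Under anisotropic smoothness, for every $\zeta>0$,*

$$\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,\mathcal W_1(P,\hat P)\gtrsim n^{-\frac1{2+\sum_{i\ge3}1/a_i}-\zeta},$$

*where the infimum is over all estimators. Hence the exponent in Theorem 5.1(ii) is optimal when $b\sum_{i\ge3}1/a_i\ge1$.*

The proofs are in Appendices F and G.

For mixed smoothness and $b\ge a_1$, the exponent is $a_1/(2a_1+1)$. This is the regression exponent of Okumoto & Suzuki (2022), although the latent variables are not observed.

For anisotropic smoothness $a$ in $d$ variables, the minimax exponent becomes $a/(2a+d-2)$. Stéphanovitch et al. (2024) obtained this exponent with GANs under geometric regularity conditions. A similar saving of two coordinates occurs for transport maps (Ponnoprat & Imaizumi, 2025).

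**Proof Sketch.** The denoising loss is a conditional expectation of a negative log-likelihood on path space. This gives a Hellinger oracle inequality with no dimension factor. A Hellinger error at level $u$ costs about $u^{-1/2}$ times as much in $\mathcal W_1$. In the anisotropic case, moment matching shows that the two roughest latent variables need only be resolved to scale $u^{-1/2}$. The resulting factor $u$ in the entropy cancels the Wasserstein weight.

## 6 Conclusion

For decoders of mixed smoothness, any polynomial growth of $a_i$ gives polynomial sample complexity. Summability of $1/a_i$ gives polynomial-size score networks, and under Assumption 4.2 it is necessary for them. The range $\eta\le1$ thus contains distributions that have small generators and can be learned from few samples, but on which score matching with small networks fails.

**Limitations and future work.** The network lower bound is conditional, its hard distribution depends on the accuracy, and it is proved for the likelihood-weighted loss. We do not determine the constant in the exponent of the network size, or the minimax exponent under mixed smoothness. The class $\mathcal S_n$ is obtained by a covering argument. Training time and time discretization are not analyzed.

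## A Basic Lemmas

Let $\mathbb P_f^u$ be the law of the sampler's path on $[0,u]$. The squared Hellinger distance is $h^2(p,q)=1-\int\sqrt{pq}$, so that $h^2\le\mathrm{KL}/2$.

The first lemma is classical. Its second part is the mismatched estimation formula of Verdú (2010).

**Lemma A.1.** *Let $P$ have bounded support. The path $(Y_v)_{v\le u}$ has law $\mathbb P_{f_P}^u$, and $\mathrm{KL}(\mathbb P^u_{f_P}\|\mathbb P^u_f)=\mathcal E_P^u(f)$ for bounded $f$. If $f_Q$ has at most linear growth in $y$, then $\mathcal E_P^u(f_Q)=\mathrm{KL}(P^u\|Q^u)$.*

*Proof.* By Girsanov's theorem, the density of $\mathbb P_f^u$ relative to the law of $C^{1/2}B$ is

$$p_f(Y)=\exp\Big(\int_0^u\langle f,\mathrm dY_v\rangle_{C^{-1}}-\frac12\int_0^u\|f\|_{C^{-1}}^2\,\mathrm dv\Big).$$

Substituting $\mathrm dY_v=X\,\mathrm dv+C^{1/2}\mathrm dB_v$ gives

$$\mathbb E[\log p_f(Y)\mid X=x]=\tfrac u2\|x\|_{C^{-1}}^2-\ell_f^u(x).\tag{1}$$

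Let $Z_Q(y,u)=\int\exp(\langle y,x\rangle_{C^{-1}}-\frac u2\|x\|_{C^{-1}}^2)\,Q(\mathrm dx)$. When $X\sim Q$, the variable $Z_Q(Y_u,u)$ is the likelihood ratio, against pure noise, of both the observation path and its endpoint. Itô's formula gives $Z_Q(Y_u,u)=p_{f_Q}(Y)$. All claims now follow from (1). ∎

By Cauchy–Schwarz, any function $\varphi$ satisfies

$$|\mathbb E_p\varphi-\mathbb E_q\varphi|\le2h(p,q)\,(\mathbb E_p\varphi^2+\mathbb E_q\varphi^2)^{1/2}.\tag{2}$$

For $P\in\mathcal P$, the natural coupling gives $\mathcal W_1(P,P^T)\lesssim D^{-b}+T^{-1/2}$. If $f$ takes values in $\mathcal B$, then $P^T$ and $\hat P_f$ have bounded second moments. Kantorovich duality and (2) yield

$$\mathcal W_1(P,\hat P_f)\lesssim\mathcal E_P(f)^{1/2}+D^{-b}+T^{-1/2}.\tag{3}$$

The next lemma applies the argument of Barron & Cover (1991) on path space.

**Lemma A.2 (Oracle inequality).** *If $\hat f$ minimizes $\sum_i\ell_f^u(X_i)$ over a finite class $\mathcal F$ of bounded drifts, then*

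$$\mathbb E\,h^2(\mathbb P_{f_P}^u,\mathbb P_{\hat f}^u)\le\frac12\min_{f\in\mathcal F}\mathcal E_P^u(f)+\frac{\log|\mathcal F|}n.$$

*Proof.* Write $h_f=h(\mathbb P^u_{f_P},\mathbb P^u_f)$. By (1) and conditional Jensen,

$$\mathbb E\,e^{-(\ell_f^u-\ell_{f_P}^u)(X)/2}\le\mathbb E\sqrt{p_f(Y)/p_{f_P}(Y)}=1-h_f^2\le e^{-h_f^2}.$$

Thus $A_f=nh_f^2-\frac12\sum_i(\ell_f^u-\ell_{f_P}^u)(X_i)$ satisfies $\mathbb Ee^{A_f}\le1$. It follows that $\mathbb EA_{\hat f}\le\mathbb E\max_fA_f\le\log|\mathcal F|$. Finally, the empirical loss of $\hat f$ is at most that of any fixed $f\in\mathcal F$. ∎

We also need a multivariate form of the moment comparison in Wu & Yang (2020).

**Lemma A.3.** *Let $\pi,\pi'$ be centered laws on the Euclidean ball of radius $\rho\le1$ in $\mathbb R^D$, with moment tensors $M_r,M_r'$. For every $r_*\ge2$,*

$$\mathrm{KL}\big(\mathcal N(\mu,I)*\pi\,\|\,\mathcal N(\mu',I)*\pi'\big)\lesssim\|\mu-\mu'\|^2+\sum_{r=2}^{r_*}\|M_r-M_r'\|_{\rm F}^2+\rho^{2r_*},$$

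*with an absolute constant.*

*Proof.* Translate so that $\mu'=0$. If $\|\mu\|>1$, convexity bounds the divergence by $(\|\mu\|+2)^2/2$, which suffices.

Otherwise let $\mathsf e_v(x)=e^{\langle x,v\rangle-\|v\|^2/2}$. In $L^2(\mathcal N(0,I))$ we have $\langle\mathsf e_v,\mathsf e_{v'}\rangle=e^{\langle v,v'\rangle}$. Hence $v\mapsto\mathsf e_v$ is Lipschitz on the ball of radius 2 with an absolute constant, and

$$\Big\|\int\mathsf e_v\,\mathrm d(\pi-\pi')\Big\|^2=\sum_{r\ge2}\frac{\|M_r-M_r'\|_{\rm F}^2}{r!}.$$

The two densities relative to $\mathcal N(0,I)$ are $\int\mathsf e_{\mu+v}\,\mathrm d\pi$ and $\int\mathsf e_v\,\mathrm d\pi'$. The second is at least $e^{-1/2}$ by Jensen's inequality. Now use $\mathrm{KL}\le\chi^2$ and $\|M_r\|_{\rm F},\|M'_r\|_{\rm F}\le\rho^r$. ∎

## B Frequency Counts

Let $\Omega_\Gamma$ be the set of frequencies in blocks with $\gamma(s)\le\Gamma$, and let $R_\Gamma$ be the corresponding Fourier projection. For $\Gamma<0$, we have $R_\Gamma=0$. By the definition of the norm,

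$$\|F-R_\Gamma F\|_\infty\le2^{-\Gamma}\|F\|_\gamma,\qquad\|R_\Gamma F\|_\gamma\le\|F\|_\gamma.\tag{4}$$

The frequencies in $\Omega_\Gamma$ involve only the first $d(\Gamma)=\#\{i:a_i\le\Gamma\}\lesssim\Gamma^{1/\eta}$ variables. For positive integers $q_1,\dots,q_d$, put

$$|l|_q=\sum_{i\le d}|l_i|/q_i,\qquad \Pi(q)=2^d\prod_{i\le d}q_i .$$

**Lemma B.1.** *For sufficiently large $\Gamma$ and $d=d(\Gamma)$, there is $q$ such that $|l|_q\le1/2$ on $\Omega_\Gamma$ and $\Pi(q)\le2^{\Gamma+4\Gamma\Sigma(\Gamma)}$. Under mixed smoothness, $|\Omega_\Gamma|\lesssim2^{t\Gamma}$ for every fixed $t>1/a_1$ and all $\Gamma$.*

*Proof.* In the mixed case take $q_i=2\lceil2^{\Gamma/a_i}\rceil$. If $l$ lies in a block with $\gamma(s)\le\Gamma$, convexity of the exponential gives

$$|l_i|\le2^{s_i}-1\le\frac{a_is_i}\Gamma\,(2^{\Gamma/a_i}-1).$$

Summing gives $|l|_q\le1/2$. Since $d\le\Gamma\Sigma(\Gamma)$, we have $\Pi(q)\le8^d2^{\Gamma\Sigma(\Gamma)}\le2^{4\Gamma\Sigma(\Gamma)}$.

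In the anisotropic case take $q_i=2d\lceil2^{\Gamma/a_i}\rceil$. The extra factor $d^d$ is $2^{o(\Gamma)}$ because $\eta>1$.

Finally, block $s$ has $2^{\sum_is_i}$ elements. In the mixed case this gives $|\Omega_\Gamma|\le2^{t\Gamma}\prod_i(1-2^{1-ta_i})^{-1}$, and the product converges. ∎

## C Construction of Neural Networks

### C.1 Networks and Boolean circuits

The following lemma combines circuit simulation (Vardi et al., 2021) with a median argument in the spirit of Lu et al. (2021). Distances are in the maximum norm.

**Lemma C.1.** *Let $F$ be a $2^p$-Lipschitz map from a box in $[-2^p,2^p]^k$ with integer corners to $\mathbb R^{k'}$. Suppose that a Boolean circuit of size $s$ computes $F$ within $2^{-p}$, in fixed-point notation, on the grid of mesh $h=2^{-3p}$. Then a network of size $\operatorname{poly}(s,k,k',p)$ approximates $F$ uniformly within $2^{1-p}$.*

*Proof.* Extend $F$ and the circuit by projecting inputs onto the box. Consider the $2k+1$ shifted inputs

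$$x+\frac{th}{2k+1}(1,\dots,1),\qquad 0\le t\le2k.$$

Each coordinate is within $h/(8k)$ of $h\mathbb Z$ for at most one $t$. So for at least $k+1$ shifts, no coordinate is this close to the grid.

For these shifts, successive comparisons by ramp functions of slope $8k/h$ extract exactly the binary digits of the grid point below the input. Boolean gates are computed exactly by $1-v$ and $\operatorname{ReLU}(v+v'-1)$. A majority of the shifts therefore give outputs within $2^{-p}+2^ph$ of $F(x)$.

The coordinatewise median has the same accuracy, and it is computed by a sorting network of minima and maxima. Large weights are replaced by repeated doubling. ∎

We also use the converse. By induction over layers, a network of size $S$ is $S^{O(S)}$-Lipschitz in its input $x$, and $S^{O(S)}(1+\|x\|_\infty)$-Lipschitz in its parameters. Fixed-point arithmetic therefore evaluates it within $2^{-p}$, on inputs bounded by $2^p$, with a circuit of size polynomial in $S$, $p$ and the input and output dimensions.

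### C.2 Integration by a closed recurrence

The next lemma adapts the Griffiths–Dwork reduction (see Bostan et al., 2013). The auxiliary weight plays the role of the diagonal polynomial in the deformation recurrence of Harvey (2015).

**Lemma C.2.** *Let $V=\sum_{|k|_q\le1}V_ke_k$ be a real trigonometric polynomial on $\mathbb T^d$. Suppose that its coefficients have $p$ fractional bits and $\sum_k|V_k|\le\beta$, where $\beta\ge1$. Then all ratios $\int e_le^V/\int e^V$ with $|l|_q\le1$ can be computed within $2^{-p}$ in time $\operatorname{poly}(\Pi(q),\beta,p)$. The polynomial is absolute.*

*Proof.* Let $\Lambda=\{l\in\mathbb Z^d:|l|_q\le d+1\}$. The unit cubes centered at its points lie in $\{|x|_q\le5d/2\}$. Hence

$$|\Lambda|\le\frac{(5d)^d}{d!}\prod_iq_i\le\Pi(q)^4 .$$

Set $\tau=2^{-p-d-6}$ and define

$$W(z)=\exp\Big(2\tau\sum_i\cos2\pi q_iz_i\Big),\qquad M_j(l)=\int e_lV^jW .$$

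Inserting $W$ into both integrals changes each ratio by at most $2^{-p-2}$. We have $|V|\le\beta$, and the denominator is at least $e^{-\beta}/2$. By Taylor expansion of $e^V$, it suffices to compute $M_j(l)$ for $l\in\Lambda$ and $j\le J=O(\beta+p)$, with error $2^{-O(\beta+p)}$.

*Initial values.* We have $M_0(l)=0$ unless $q_i$ divides $l_i$ for every $i$. In that case, with $r_i=|l_i|/q_i$,

$$M_0(l)=\prod_i\sum_{t\ge0}\frac{\tau^{2t+r_i}}{t!\,(t+r_i)!}.$$

*Interior frequencies.* If $|l|_q\le d$, then

$$M_j(l)=\sum_kV_kM_{j-1}(l+k),\tag{5}$$

and every $l+k$ lies in $\Lambda$.

*Boundary frequencies.* If $d<|l|_q\le d+1$, then $|l_i|>q_i$ for some $i$. Let $\varsigma=\operatorname{sign}l_i$, let $\mathbf e_i$ be the $i$-th unit vector, and put

$$l'=l-\varsigma q_i\mathbf e_i,\qquad l''=l-2\varsigma q_i\mathbf e_i .$$

The identity $\int\partial_i(e_{l'}V^jW)=0$ reads

$$M_j(l)=M_j(l'')-\frac{\varsigma}{\tau q_i}\Big(l_i'M_j(l')+j\sum_kk_iV_kM_{j-1}(l'+k)\Big).\tag{6}$$

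Here $|l'|_q=|l|_q-1$, $|l''|_q<|l|_q$ and $|l'+k|_q\le|l|_q$. Thus (5) and (6) determine the whole table, in increasing order of $j$ and then of $|l|_q$, without leaving $\Lambda$.

*Precision.* There are $J|\Lambda|$ steps. Each is a linear combination whose coefficients have absolute sum at most $A=1+(d+J\beta)/\tau$. If the initial values and each step are rounded to $p'$ bits, the final error is $O((A+1)^{J|\Lambda|+1}2^{-p'})$. A polynomial $p'$ therefore suffices. Since $|M_j(l)|\le2\beta^j$, all numbers have polynomial length. ∎

## D Proof of Theorem 4.1

**Proposition D.1.** *Let $N$ be sufficiently large and $D\le N$. For every $P$ in Theorem 4.1, a network of size $N^{K(1+\Sigma(K\log N))}$ approximates $f_P$ within $1/N$ in every coordinate on $[-N,N]^D\times[0,N]$.*

*For $u\ge1$ and any $0<L\le N$, the same holds for the function $\bar f_P$ obtained by clipping coordinate $j$ of $f_P(y,u)$ to the interval $y_j/u\pm L\sqrt{c_j/u}$.*

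*Proof.* Let $G$ denote the first $D$ coordinates of the decoder, and take $U=0$ for the uniform latent law. Bayes' formula gives

$$f_P(y,u)=\frac{\int Ge^V}{\int e^V},\qquad V=\langle y,G\rangle_{C^{-1}}-\frac u2\|G\|_{C^{-1}}^2-U .$$

The derivatives of $f_P$ are posterior covariances, so $f_P$ and $\bar f_P$ are $N^K$-Lipschitz. Take $p=\lceil K\log N\rceil$ in Lemma C.1. It remains to construct the circuit.

Replace $G$ and $U$ by $R_\Gamma G$ and $R_\Gamma U$. By (4), this changes $V$, and hence $f_P$, by at most $N^K2^{-\Gamma}$. Choose $\Gamma=K\log N$, with a larger $K$, so that the change is below $2^{-p-2}$.

The truncated potential has frequencies in $\Omega_\Gamma+\Omega_\Gamma\subset\{|l|_q\le1\}$, with $q$ from Lemma B.1. The absolute sum of its coefficients is at most $N^K|\Omega_\Gamma|^2\le N^K\Pi(q)^8$.

These coefficients are affine in $(y,u)$. We hard-wire the affine maps and the Fourier coefficients of $R_\Gamma G$ to $K(\Gamma+\log\Pi(q))$ bits. Lemma C.2 at this precision computes the posterior means of all $e_l$ with $l\in\Omega_\Gamma$, and hence that of $R_\Gamma G$.

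The running time is $(N\Pi(q))^K$, and a computation of length $t$ has a circuit of size $\operatorname{poly}(t)$. The extra clipping for $\bar f_P$ costs $\operatorname{poly}(D,p)$ gates. Lemmas B.1 and C.1 finish the proof. ∎

To deduce Theorem 4.1, apply the proposition with $N'=N^{K}$ in place of $N$, and clip the output to $\mathcal B$. Clipping does not increase the error, since $f_P\in\mathcal B$. For $K$ large enough,

$$\mathcal E_P(f)\lesssim \frac{TD}{c_D\,N'^2}+T\sup_{u\le T}\mathbb P(\|Y_u\|_\infty>N')=o(1/N).\qquad∎$$

## E Proofs of Theorem 4.3 and Corollary 4.4

### E.1 The hard decoder

Let $d=d(\Gamma/\log^2\Gamma)$. For $i\le d$, put

$$m_i=\Big\lfloor\frac{\Gamma}{16wa_i}\Big\rfloor,\qquad m=\sum_{i\le d}m_i,\qquad\delta=m^{-3},\qquad\alpha=2^{-\Gamma/2}.$$

For large $\Gamma$,

$$m\ge\frac{\Gamma\,\Sigma(\Gamma/\log^2\Gamma)}{32w},\qquad d\le m\le\Gamma^{1+1/\eta}.\tag{7}$$

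The first $m_i$ binary digits of the variables $z_i$ form a uniform seed $\xi(z)\in\{0,1\}^m$. The fractional parts $v_i=\{2^{m_i}z_i\}$ are uniform and independent of the seed.

Let $r_i=\lceil a_i\rceil+2\le4a_i$. Convolve the indicator of $[\delta/2,1-\delta/2]$ with $r_i+1$ uniform densities on $[-\delta/(4r_i+4),\delta/(4r_i+4)]$. The result $\chi_i$ takes values in $[0,1]$, vanishes near 0 and 1, and equals 1 on $[\delta,1-\delta]$. It satisfies $\|\chi_i^{(r_i)}\|_\infty\le(8r_i/\delta)^{r_i}$.

Let $J_j$ be the set of latent variables that hold an input of $\mathsf g_j$, so $|J_j|\le w$. Define the masks $\mu_j=\prod_{i\in J_j}\chi_i(v_i)$ and the decoder

$$G_j(z)=\alpha\sqrt{c_j}\;\mathsf g_j(\xi(z))\,\mu_j\quad(j\le2m),\qquad G_j=0\quad(j>2m).$$

Let $P$ be the law of $G(z)$.

**Lemma E.1.** *For sufficiently large $\Gamma$, $P\in\mathcal P$.*

*Proof.* Enumerate the values of the inputs of $\mathsf g_j$. This writes $\mathsf g_j(\xi)\mu_j$ as a signed sum of at most $2^w$ products $\prod_{i\in J_j}F_i(z_i)$. Each $F_i$ is $\chi_i(v_i)$ times an indicator of the first $m_i$ digits of $z_i$.

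Since $\chi_i$ vanishes near the endpoints, $F_i$ is $C^{r_i}$ on $\mathbb T$. Its $r_i$-th derivative is bounded by $A_i=(8r_i2^{m_i}/\delta)^{r_i}$. Therefore

$$\|F_i\|_\gamma\le1+\sum_{l\ne0}(2|l|)^{a_i}\frac{A_i}{(2\pi|l|)^{r_i}}\le2A_i .$$

Because $a_i\le\Gamma/\log^2\Gamma$, we have $\log_2(2A_i)\le\Gamma/(4w)+O(\Gamma/\log\Gamma)$.

The mixed norm is multiplicative on products of functions of distinct variables. Hence $\|G_j\|_\gamma\le\sqrt{c_j}\,2^{-\Gamma/4+o(\Gamma)}$. By (7), this is at most $\sqrt{c_j}\,\omega_j$ for $j\le2m$. ∎

By (7), it suffices to treat $D,T,S\le2^{\kappa'm}$ for a small $\kappa'=\kappa'(\kappa)$. If $D<2m$, the sampler sets coordinate $2m$ to zero, and

$$\mathcal W_1(P,\hat P_f)\ge\mathbb E|X_{2m}|\ge\alpha\sqrt{c_{2m}}/2\ge\varepsilon .$$

We assume $D\ge2m$ from now on.

### E.2 Comparison with random signs

Let $Q$ be the law obtained by replacing $\mathsf g(\xi)$ with uniform signs $\sigma\in\{\pm1\}^{2m}$, independent of the masks. It is supported in $\mathcal B$.

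**Lemma E.2.** *If $\kappa'$ is small enough, then $\sup_{f\in\mathcal S(S)}|\mathcal L_P(f)-\mathcal L_Q(f)|=o(1)$.*

*Proof.* Fix $u\le T$, the masks, and a value of $B_u$ with $\|B_u\|_\infty\le2^m$. Then $\|f(uX+C^{1/2}B_u,u)-X\|_{C^{-1}}^2$ is a function of the signs with values in $[0,K]$.

By Appendix C.1, a circuit of size $(DSm)^{O(1)}$ computes this function within $2^{-m}$. The fixed quantities are hard-wired. Comparing the result with a threshold gives a distinguisher of size at most $2^{\kappa m}$.

Integrating over thresholds shows that the expectations under $\mathsf g(\xi)$ and under $\sigma$ differ by $O(2^{-\kappa m})$. The excluded values of $B_u$ have probability at most $2De^{-4^m/(2T)}$. Averaging over the masks and $B_u$, and integrating over $u\le2^{\kappa'm}$, proves the claim. ∎

**Lemma E.3.** *There is $f_0\in\mathcal S(m^{O(1)})$ with $\mathcal E_Q(f_0)=o(1)$.*

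*Proof.* Work in the coordinates $x_j/\sqrt{c_j}$. Let $\tilde Q$ have its first $2m$ coordinates independent with law

$$(1-\delta)\operatorname{Unif}\{\pm\alpha\}+\delta\,\mathcal N(0,\alpha^2),$$

and its other coordinates zero.

Given the masks, $Q^T$ is a product measure. A coordinate with $\mu_j=1$ contributes at most $-\log(1-\delta)\le2\delta$ to its divergence from $\tilde Q^T$. For any other $j\le2m$, comparison with the Gaussian component bounds the contribution by

$$\log(1/\delta)+\tfrac12\log(1+\alpha^2T)\le m .$$

Since $\mathbb P(\mu_j\ne1)\le2w\delta$, Lemma A.1 and convexity give

$$\mathcal E_Q(f_{\tilde Q})=\mathrm{KL}(Q^T\|\tilde Q^T)\le2m(2\delta+2w\delta m)=o(1).$$

Each nonzero coordinate of $f_{\tilde Q}$ equals

$$\partial_y\log\Big[(1-\delta)e^{-u\alpha^2/2}\cosh(\alpha y)+\frac{\delta}{\sqrt{1+u\alpha^2}}\exp\frac{\alpha^2y^2}{2(1+u\alpha^2)}\Big].$$

This is a softmax average of three elementary terms. For $|y|,u\le2^{O(m)}$, it is $2^{O(m)}$-Lipschitz and can be computed to $O(m)$ bits in time $\operatorname{poly}(m)$.

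Lemma C.1 gives a network of size $m^{O(1)}$ with error $2^{-3m}$ on inputs bounded by $2^{3m}$. Let $f_0$ be this network clipped to $\mathcal B$. Clipping $f_{\tilde Q}$ to $\mathcal B$ cannot increase its loss. The approximation error and the Gaussian tail add $o(1)$. ∎

### E.3 Proof of Theorem 4.3

Choose $K'$ so that $f_0\in\mathcal S(\Gamma^{K'})$. If $f$ is a near-minimizer as in the theorem, Lemma E.2 gives

$$\mathcal L_Q(f)\le\mathcal L_P(f)+o(1)\le\mathcal L_P(f_0)+1+o(1)\le\mathcal L_Q(f_0)+1+o(1).$$

By Lemmas E.3 and A.1 and data processing, $\mathrm{KL}(Q^T\|\hat P_f)\le1+o(1)$.

Let $A$ be the set of $x$ such that

- $(\operatorname{sign}x_j)_{j\le2m}$ is outside the range of $\mathsf g$, and
- $|x_j|\ge\alpha\sqrt{c_j}/m^2$ for all $j\le2m$.

Under $Q^T$ the signs are uniform, so the first condition fails with probability at most $2^{-m}$. All masks equal 1 except with probability at most $2d\delta$. For a standard normal $Z$, we have $\sup_{t>0}\mathbb P(|1+tZ|\le m^{-2})=O(m^{-2})$. A union bound gives $Q^T(A)=1-o(1)$.

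Data processing on the event $A$ gives

$$Q^T(A)\log\frac1{\hat P_f(A)}\le\mathrm{KL}(Q^T\|\hat P_f)+\log2 .$$

Thus $\hat P_f(A)\ge e^{-2}$ for large $\Gamma$.

For $x\in A$ and any $z$, some $j\le2m$ satisfies $x_jG_j(z)\le0$. So every point of $A$ is at distance at least $\alpha\sqrt{c_{2m}}/m^2$ from the support of $P$. Consequently

$$\mathcal W_1(P,\hat P_f)\ge e^{-2}\,2^{-\Gamma/2}\sqrt{c_{2m}}/m^2\ge2^{-\Gamma}=\varepsilon.\qquad∎$$

### E.4 Proof of Corollary 4.4

Put $t=\frac12\min\{b,1/2\}$, $\varepsilon=N^{-t}$ and $\Gamma=t\log_2N$. Let

$$S=N^{ct\,\Sigma(\Gamma/\log^2\Gamma)},$$

and suppose that $S\ge N$. This holds for large $N$ if $\sum_i1/a_i>1/(ct)$.

Take $P$ from Theorem 4.3. Any $f\in\mathcal S(S)$ with $\mathcal E_P(f)\le2/N$ is a near-minimizer, so its $\mathcal W_1$ error is at least $\varepsilon$. By (3), this error is $O(\varepsilon^2)$, a contradiction for large $N$. Together with Theorem 4.1, we obtain

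$$ct\,\Sigma(\Gamma/\log^2\Gamma)\le\frac{\log S^*(N)}{\log N}\le K\big(1+\Sigma(K\log N)\big).$$

This proves the equivalence and the finite-dimensional statement. If $a_i\simeq i^\eta$, then $\Sigma(\Gamma)\simeq\log\Gamma$ for $\eta=1$, and $\Sigma(\Gamma)\simeq\Gamma^{1/\eta-1}$ for $\eta<1$. The stated orders follow. ∎

## F Proof of Theorem 5.1

### F.1 The full network class

We may assume $S\ge N$. All losses lie in $[0,KN]$. By Appendix C.1, rounding the parameters to a grid of mesh $S^{-KS}$ changes $\ell_f(x)$ by at most $1/N$, uniformly over $x\in\mathcal B$.

The rounded class has at most $\exp(KS^2\log S\log N)\le e^{S^3}$ elements. Hoeffding's inequality and Theorem 4.1 give

$$\mathbb E\,\mathcal E_P(\hat f)\lesssim N^{-1}+N\sqrt{S^3/n}\lesssim N^{-1}.$$

Part (i) follows from (3).

### F.2 From coverings to Wasserstein error

Fix a small $\zeta>0$ and set

$$\varepsilon=n^{-1/(2+\theta+3\zeta)},\qquad D=\lceil\varepsilon^{-1/b}\rceil,\qquad T=2^{k_*}\in[\varepsilon^{-2},2\varepsilon^{-2}).$$

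In this appendix, $\tilde O$ hides powers of $\log n$ that may depend on $\zeta$.

**Lemma F.1.** *For sufficiently large $n$ and each $u=2^k\le T$, there is a finite set $\mathcal Q_k\subset\mathcal P$ such that*

$$\log|\mathcal Q_k|\le un\varepsilon^2,\qquad\sup_{P\in\mathcal P}\min_{Q\in\mathcal Q_k}\mathrm{KL}(P^u\|Q^u)=\tilde O(u\varepsilon^2).$$

We prove the lemma in Appendix F.3, and first deduce part (ii).

**The class.** Apply Proposition D.1 with $N=n^K$ and $L=\log n$. On $I_0$, allow the networks approximating $f_Q$ for $Q\in\mathcal Q_0$. On $I_k$ with $k\ge1$, allow those approximating $\bar f_Q$ for $Q\in\mathcal Q_k$. Let $\mathcal S_n$ consist of all combinations of these choices, clipped to $\mathcal B$.

**Hellinger error.** The interval $Y_{u,j}/u\pm L\sqrt{c_j/u}$ contains $X_j$ except with probability at most $2e^{-L^2/2}$. When it does, neither clipping increases the distance to $X_j$. Hence the excess loss on $I_k$ of the network associated with $Q$ is at most

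$$\mathcal E_P^{2^k}(f_Q)+n^{-1}=\mathrm{KL}(P^{2^k}\|Q^{2^k})+n^{-1}.$$

The loss is additive over the intervals, and $\mathcal S_n$ is a product class. So the restriction of $\hat f$ to $[0,2^k]$ is an empirical minimizer for that horizon.

Let $h_k=h(\mathbb P_{f_P}^{2^k},\mathbb P_{\hat f}^{2^k})$. Sum the bounds of Lemma F.1 over the first $k+1$ intervals and apply Lemma A.2. This gives

$$\mathbb Eh_k^2=\tilde O(2^k\varepsilon^2).\tag{8}$$

**Increments.** For a path $Y$, put $Z_k=Y_{2^k}/2^k$ and $Z_{-1}=0$. We claim that, under the true process and under every sampler in $\mathcal S_n$,

$$\mathbb E\|Z_k-Z_{k-1}\|_H^2\lesssim L^22^{-k}.\tag{9}$$

For $k=0$, this follows because the drift is bounded. For the true process and $k\ge1$, the left side is at most $2^{-k}\operatorname{Tr}C$.

For a sampler, $(\hat Y_u-C^{1/2}B_u)/u$ is an average of drifts, so it lies in $\mathcal B$. Thus, for $u>1$ and $\|\hat Y_u\|_\infty\le N$,

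$$|f_j(\hat Y_u,u)-\hat Y_{u,j}/u|\le L\sqrt{c_j/u}+\sqrt{c_j}\,|B_{u,j}|/u+1/N .$$

The event $\|\hat Y_u\|_\infty>N$ has probability at most $n^{-2}$. It follows that $\mathbb E\|f(\hat Y_u,u)-\hat Y_u/u\|_H^2\lesssim L^2/u$. Integrating

$$\mathrm d(\hat Y_u/u)=u^{-1}(f-\hat Y_u/u)\,\mathrm du+u^{-1}C^{1/2}\mathrm dB_u$$

over $I_k$ proves (9).

**Conclusion.** For a 1-Lipschitz $\varphi$ with $\varphi(0)=0$, write $\varphi(Z_{k_*})=\sum_k[\varphi(Z_k)-\varphi(Z_{k-1})]$. The $k$-th term depends only on the path up to time $2^k$. Applying (2) and (9) to each term gives

$$\mathcal W_1(P^T,\hat P_{\hat f})\lesssim L\sum_{k\le k_*}2^{-k/2}h_k .$$

By (8), the expectation is $\tilde O(\varepsilon)$. Also $\mathcal W_1(P,P^T)\lesssim\varepsilon$. Since $\zeta$ is arbitrary, part (ii) follows. ∎

### F.3 Proof of Lemma F.1

We assign a short binary summary to each decoder. The set $\mathcal Q_k$ contains one law for each summary that occurs.

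Write $\tilde G_j=G_j/\sqrt{c_j}$ for $j\le D$. For an integer $\nu\ge1$, let $\Gamma_\nu=\log_2(1/(\varepsilon\nu^b))$, so that

$$2^{-\Gamma_\nu}\omega_\nu=\varepsilon\nu^{-1/2}.$$

**Mixed smoothness.** Record the Fourier coefficients of each $R_{\Gamma_j}\tilde G_j$ to $O(\log n)$ bits. By Lemma B.1, their number is

$$\lesssim\sum_j(\varepsilon j^b)^{-\theta-\zeta}\lesssim\varepsilon^{-\theta-\zeta}.$$

The summary therefore has at most $\varepsilon^{-\theta-3\zeta}=n\varepsilon^2$ bits.

By (4), two decoders with the same summary satisfy $\|\tilde G_j-\tilde G_j'\|_\infty\le3\varepsilon j^{-1/2}$. Convexity bounds the divergence of their smoothed laws by $\frac u2\sum_j\|\tilde G_j-\tilde G_j'\|_\infty^2=\tilde O(u\varepsilon^2)$.

**Anisotropic smoothness.** Divide the $(z_1,z_2)$-torus into squares of side $1/\lceil4\pi\sqrt u\,\varepsilon^{-\zeta}\rceil$. For a square $A$, let $\langle\cdot\rangle_A$ denote the average over $A$. It is a function of $z'=(z_3,z_4,\dots)$.

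Since $a_i\ge1$, Bernstein's inequality gives $\|\partial_iF\|_\infty\le2\pi\|F\|_\gamma$. Hence, on $A$,

$$\Delta_j:=\sqrt u\,(\tilde G_j-\langle\tilde G_j\rangle_A)\quad\text{satisfies}\quad|\Delta_j|\le\varepsilon^\zeta\omega_j .$$

Let $r_*=\lceil1/\zeta\rceil$. For $\mathbf j=(j_1,\dots,j_r)\in\{1,\dots,D\}^r$ with $r\le r_*$, put $\nu=j_1\cdots j_r$ and

$$M_{\mathbf j}=\begin{cases}\sqrt u\,\langle\tilde G_{j_1}\rangle_A,&r=1,\\ \langle\Delta_{j_1}\cdots\Delta_{j_r}\rangle_A,&r\ge2.\end{cases}$$

Define $M^\circ_{\mathbf j}$ in the same way from $R_{\Gamma_\nu}\tilde G$. Replace one factor at a time, and use (4) and $\prod_t\omega_{j_t}=\omega_\nu$. This gives

$$\|M_{\mathbf j}-M^\circ_{\mathbf j}\|_\infty\le2r\sqrt u\,\varepsilon\nu^{-1/2}.\tag{10}$$

If $\Gamma_\nu<0$, then $M^\circ_{\mathbf j}=0$. Otherwise it is a trigonometric polynomial in $z_3,\dots,z_d$, where $d=d(\Gamma_1)=o(\log n)$. Its degree in $z_i$ is at most $r2^{\Gamma_\nu/a_i}$. Since $b\theta\ge1$, it has at most

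$$(3r)^d\,2^{\theta\Gamma_\nu}\le(3r)^d\,\varepsilon^{-\theta}/\nu$$

coefficients.

Record these coefficients to $O(\log n)$ bits, for every $A$ and $\mathbf j$. There are $O(u\varepsilon^{-2\zeta})$ squares, $\sum_{\mathbf j}1/\nu=\tilde O(1)$, and $(3r_*)^d=n^{o(1)}$. So the summary has at most $u\varepsilon^{-\theta-3\zeta}=un\varepsilon^2$ bits.

By (10), two decoders with the same summary satisfy $\sum_{\mathbf j}|M_{\mathbf j}-M'_{\mathbf j}|^2=\tilde O(u\varepsilon^2)$ for every $A$ and $z'$. Condition on $A$ and $z'$, and rescale by $\sqrt u\,C^{-1/2}$. The two smoothed laws then have the form in Lemma A.3, with $\rho\lesssim\varepsilon^\zeta$ and $\rho^{2r_*}\lesssim\varepsilon^2$. Their divergence is $\tilde O(u\varepsilon^2)$. Joint convexity removes the conditioning. ∎

## G Proof of Theorem 5.2

**Construction.** Fix $d\ge2$ with $a_d<\infty$, and fix $\zeta\in(0,1)$. For small $\varepsilon$, set

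$$q_i=\lfloor\varepsilon^{-(1-\zeta)/a_i}\rfloor\quad(2\le i\le d),\qquad q_1=q_2 .$$

Divide $[0,1/8]^d$ into $M=\prod_iq_i$ boxes with sides $1/(8q_i)$. For each box $A$, let $\psi_A$ be a rescaled copy of a fixed smooth nonnegative bump of height one, supported in the middle third of $A$.

Let $E(z)=\lambda(\sin2\pi z_1,\dots,\sin2\pi z_d,0,\dots)$, with $\lambda>0$ so small that $\|E_j\|_\gamma\le\sqrt{c_j}\,\omega_j/2$. For $\tau\in\{0,1\}^M$, let $P_\tau$ be the law of

$$G^\tau=E+\varepsilon F_\tau\mathbf e_1,\qquad F_\tau=\sum_A\tau_A\psi_A .$$

**Membership in $\mathcal P$.** Fix an integer $r\ge2a_d$. We have $\|\partial_i^rF_\tau\|_\infty\lesssim q_i^r$. Apply Jackson's inequality in a coordinate attaining $\gamma(s)$, together with the logarithmic bound on Lebesgue constants. This gives

$$\|\delta_sF_\tau\|_\infty\lesssim(1+\gamma(s))^d\min\big\{1,(\varepsilon^{-(1-\zeta)}2^{-\gamma(s)})^2\big\}.$$

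Summing over $s$ yields $\varepsilon\|F_\tau\|_\gamma\lesssim\varepsilon^\zeta\log^{2d}(1/\varepsilon)\to0$. Hence $P_\tau\in\mathcal P$ for small $\varepsilon$.

**Neighboring laws.** The map $E$ is bi-Lipschitz on $[0,1/8]^d$, and $\varepsilon q_1\to0$. So $G^\tau$ maps each box $A$ diffeomorphically onto $E(A)$.

Changing $\tau_A$ affects only the mass coming from $A$, which is of order $1/M$. It multiplies the density of that mass by $1+O(\varepsilon q_1)$. Neighboring laws therefore satisfy

$$h^2\lesssim\frac{(\varepsilon q_1)^2}M\simeq\varepsilon^{\,2+(1-\zeta)\sum_{i=3}^d1/a_i}.$$

Choose $\varepsilon$ so that the right side is a sufficiently small multiple of $1/n$. The $n$-fold products of neighboring laws are then within total variation distance $1/2$.

**Separation.** Let $x^A$ be the center of $E(A)$. Multiply $x_1-x_1^A$ by a cutoff in the first $d$ coordinates that equals 1 on the image of the middle half of $A$ and vanishes outside $E(A)$. Call the result $\varphi_A$.

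Since $q_1\ge q_i$ for all $i$, the cutoffs can be chosen so that every signed sum $\sum_A\pm\varphi_A$ is $O(1)$-Lipschitz. Thus any estimator satisfies

$$\mathcal W_1(\hat P,P_\tau)\gtrsim\sum_A\Big|\int\varphi_A\,\mathrm d(\hat P-P_\tau)\Big|.$$

The displacement is $O(\varepsilon)=o(1/q_1)$, so perturbed points stay in the region where the cutoff equals 1. Hence

$$\int\varphi_A\,\mathrm dP_\tau=\int\varphi_A\,\mathrm dP_{(0,\dots,0)}+\tau_A\,\varepsilon\int\psi_A,\qquad\int\psi_A\simeq1/M .$$

Assouad's argument (Tsybakov, 2009, Chapter 2) now applies. Averaged over $\tau$, each of the $M$ terms has expectation $\gtrsim\varepsilon/M$, so the minimax risk is $\gtrsim\varepsilon$. Letting $d$ increase and $\zeta$ decrease proves the theorem. ∎
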